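\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\title{A Lax Equivalence Theorem for the Long-Time Sampling Error of Markov Processes and Interacting Particle Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
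\begin{document}
\maketitle

\begin{abstract}
Long-time error estimates for numerical samplers, such as the random batch method, are usually deduced from a finite-time error estimate and the geometric ergodicity of the exact dynamics. We prove the converse, without reversibility and with constants that do not depend on the dimension. If every scheme with time step $\tau$ has a stationary Wasserstein-1 bias of at most $M$ times its local error, then the exact process relaxes at the rate $1/(M+\tau)$ down to its noise level, which is $N^{-1/2}$ for $N$ particles. This rate is asymptotically optimal. For diffusions with a Lipschitz, possibly non-gradient, drift, the equivalence is exact in the Wasserstein-2 distance: accuracy of all consistent schemes, geometric ergodicity and the log-Sobolev inequality are quantitatively equivalent. Likewise, bounded linear response is equivalent to the Poincar\'e inequality. On bounded spaces, ergodicity is still forced when all schemes keep a fraction $\alpha>1/2$ of their order, and this fails for $\alpha=1/2$.
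\end{abstract}

\section{Introduction}
Interacting particle systems (IPS) are often simulated for their stationary statistics, over times far longer than those on which a numerical trajectory stays accurate. A standard model consists of $N$ particles in $\R^d$ with
\begin{equation}
\d X_t^i=\Big(b(X_t^i)+\frac1{N-1}\sum_{j\neq i}K(X_t^i-X_t^j)\Big)\d t+\sigma\,\d W_t^i ,
\label{IPS}
\end{equation}
and its limit as $N\to\infty$ is the McKean--Vlasov process (MVP). The forces $b$ and $K$ need not be gradients. In general the dynamics is then not reversible, and there is no formula for its invariant distribution $\pi$.

The random batch method \cite{JLL} reduces the cost of an Euler--Maruyama step by letting each particle interact only within a small batch, redrawn at every step. For weak interactions, Ye and Zhou \cite{YZ} proved that the resulting chain $\tilde Y_n$ with step $h$ satisfies
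\begin{equation}
\W_1(\Law(\tilde Y_n),\pi)\le C\sqrt h+Ce^{-\lambda nh}
\label{YZbound}
\end{equation}
uniformly in $N$, where $\W_q$ is the Wasserstein distance with cost $\frac1N\sum_i|x^i-y^i|^q$. Their \emph{triangle inequality framework} has two inputs. One is a finite-time error estimate. The other is geometric ergodicity of the exact transition probability $p_t$,
\begin{equation}
\W_q(\nu p_t,\pi)\le Ce^{-\beta t}\,\W_q(\nu,\pi)\quad\text{for all }\nu .
\label{GE}
\end{equation}
They compare the framework with the Lax equivalence theorem, with \eqref{GE} in the role of stability. They also point out that \eqref{GE} is restrictive, and that convergence in entropy does not fit their argument. The Lax theorem, however, is an equivalence. This suggests two questions.
\begin{enumerate}
\item If all consistent schemes sample $\pi$ without loss of order, uniformly in $N$, must \eqref{GE} hold uniformly in $N$?
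\item Which property of $\pi$ decides whether this happens?
\end{enumerate}

The difficulty is that the stationary error only sees time averages. These may converge quickly while the law itself keeps oscillating, and non-gradient particle systems do oscillate. There are even infinite systems that have a unique invariant distribution and are not ergodic \cite{JK}. A converse must exclude such behavior quantitatively, and no compactness is available as the dimension grows.

Fix a time step $\tau>0$ and $q\in\{1,2\}$, and let $W_q$ be the Wasserstein distance of the state space. By a \emph{scheme} we mean a time-homogeneous Markov kernel $Q$ together with an invariant distribution $\tilde\pi$ that has a finite $q$-th moment. Its \emph{local error} is
\begin{equation}
\ep_q=\frac1\tau\Big(\int W_q^q(\delta_xQ,\delta_xp_\tau)\,\tilde\pi(\d x)\Big)^{1/q}.
\label{local}
\end{equation}
Our main results are the following.
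\begin{enumerate}
\item \textbf{(Theorem \ref{thm:W1}) Accuracy of all schemes forces geometric ergodicity, at the optimal rate.}

Consider a Markov process on a metric space. Suppose that over one step it expands $W_1$ by at most a factor $\Lambda$ and creates fluctuations of size at most $s$. If $W_1(\tilde\pi,\pi)\le M\ep_1+s$ for every scheme, then
\[
W_1(\nu p_t,\pi)\le Ce^{-t/(M+\tau)}\,W_1(\nu,\pi)+Cs,
\]
where $C$ depends only on $M/\tau$ and $\Lambda$. For the IPS, $s=O(N^{-1/2})$.

\item \textbf{(Theorem \ref{thm:W2}) For diffusions the equivalence is exact, and stability means a log-Sobolev inequality.}

For $\d X_t=\bb(X_t)\d t+\sigma\,\d W_t$ in $\R^D$ with an $L$-Lipschitz dissipative drift,
\[
W_2(\tilde\pi,\pi)\le M\ep_2\text{ for all schemes}
\iff\text{\eqref{GE} in }W_2
\iff\text{log-Sobolev for }\pi .
\]
The constants depend only on each other, on $L$ and on $\tau$. The linearized form of the first property is equivalent to the Poincar\'e inequality (Theorem \ref{thm:lin}).

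\item \textbf{(Theorem \ref{thm:half}) The critical loss of order is one half.}

On bounded spaces with vanishing noise, a bias $O(\ep_1^\alpha)$ for all schemes implies uniform polynomial ergodicity if $\alpha>1/2$. It does not imply ergodicity if $\alpha=1/2$.
\end{enumerate}

These are statements about the worst consistent scheme. They show that the hypothesis of \cite{YZ} cannot be avoided by an order-preserving analysis that uses only the size of the local error. A particular scheme may still be accurate for other reasons. The step $\tau$ is arbitrary but fixed, and an example will show that it cannot be sent to zero in Theorem \ref{thm:W1}.

Section 2 contains the two main lemmas and the results for general Markov processes. Section 3 treats diffusions, and Section 4 returns to the IPS.

\section{Converse of the triangle inequality framework}
\subsection{A historical review}
It has long been known that ergodicity turns finite-time accuracy into long-time accuracy. See \cite{SS,MSH} for numerical schemes and \cite{Mit,RS,HZ} for general perturbations. Lemma 2.1 of \cite{YZ} gives a form suited to estimates uniform in $N$. The later frameworks \cite{SchS,ABCK,LWY} also provide sufficient conditions.

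We know of two kinds of converse for Markov processes. Kartashov \cite{Kar} showed, in norms of total variation type, that stability under perturbations of the kernel is equivalent to uniform convergence of the Ces\`aro means. This concerns a single chain and allows periodicity. For a gradient drift, a bound on the $W_2$ bias by the mean square error of the drift is the transport--information inequality. Under a lower bound on the Hessian of $-\log\pi$, that inequality is equivalent to the log-Sobolev inequality \cite{OV,GLWY}. The argument needs both reversibility and the Hessian bound. For non-gradient drifts, sufficient conditions for the log-Sobolev inequality are given in \cite{MW}. We are not aware of a dimension-free converse without reversibility.

Our method is closer to deterministic dynamics. The passage from summability to exponential decay in Lemma \ref{lem:avg} follows the idea of Datko \cite{Dat}. Lemma \ref{lem:conc} is a quantitative and noisy form of a classical principle: the spectrum of an aperiodic system is invariant under rotations, as in Mather's theorem \cite{Mat}. Theorems \ref{thm:W1} and \ref{thm:half} have topological analogues in shadowing theory \cite{PT,Tik}, where the exponent $1/2$ also appears.

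\subsection{Schemes and residuals}
Let $(E,d)$ be a complete separable metric space, and let $\P_q$ be the set of distributions with a finite $q$-th moment. Let $(p_t)_{t\ge0}$ be a Markov semigroup with an invariant distribution $\pi\in\P_q$, such that $t\mapsto\delta_xp_t$ is weakly continuous. Write $P=p_\tau$. Throughout this section we assume that, for some $\Lambda\ge1$ and all $\mu,\nu\in\P_q$,
\begin{equation}
W_q(\mu p_t,\nu p_t)\le\Lambda W_q(\mu,\nu)\quad(t\le\tau),\qquad
\sup_{t\ge0}W_q(\nu p_t,\pi)<\infty .
\label{standing}
\end{equation}
The value of the supremum never enters our bounds.

\begin{lemma}\label{lem:res}
Let $\omega$ be continuous and nondecreasing. Every scheme satisfies $W_q(\tilde\pi,\pi)\le\omega(\ep_q)$ if and only if
\begin{equation}
W_q(\mu,\pi)\le\omega\big(\tau^{-1}W_q(\mu P,\mu)\big)\quad\text{for all }\mu\in\P_q .
\label{res}
\end{equation}
It is enough to test schemes that are uniformly ergodic.
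\end{lemma}
\begin{proof}
Convexity of $W_q^q$ gives $W_q(\tilde\pi,\tilde\pi P)\le\tau\ep_q$, so \eqref{res} is sufficient. Conversely, let $\Gamma$ be the kernel of an optimal plan from $\mu P$ to $\mu$. The kernel $Q=(1-\delta)P\Gamma+\delta\mu$ is uniformly ergodic and leaves $\mu$ invariant. Its local error satisfies $(\tau\ep_q)^q\le W_q^q(\mu P,\mu)+O(\delta)$. Let $\delta\to0$.
\end{proof}

The next lemma is the known direction. It is Lemma 2.1 of \cite{YZ} with an additive term.

\begin{lemma}\label{lem:tri}
Suppose $W_q(\nu p_t,\pi)\le C_0e^{-\beta t}W_q(\nu,\pi)+R$ for all $\nu\in\P_q$ and $t\ge0$. There are $C,\lambda>0$, depending only on $C_0,\beta,\Lambda,\tau$, with the following property. If $h\le\tau$ and $W_q(\nu_{n+1},\nu_np_h)\le\ep h$ for all $n$, then
\begin{equation}
W_q(\nu_n,\pi)\le C\ep+2R+Ce^{-\lambda nh}\,W_q(\nu_0,\pi).
\label{longtime}
\end{equation}
In particular, every scheme satisfies $W_q(\tilde\pi,\pi)\le C\ep_q+2R$.
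\end{lemma}
\begin{proof}
Let $m\ge1$ be the least integer with $C_0e^{-\beta mh}\le1/2$. Then $mh$ is bounded, and telescoping with \eqref{standing} gives the finite-time error estimate
\begin{equation}
W_q(\nu_{n+j},\nu_np_{jh})\le C\ep\qquad(n\ge0,\ j\le m).
\label{finite}
\end{equation}
Hence $W_q(\nu_{n+m},\pi)\le\frac12W_q(\nu_n,\pi)+C\ep+R$. Iteration gives \eqref{longtime}. For the last claim take $h=\tau$ and $\nu_n=\tilde\pi$.
\end{proof}

\subsection{Main lemmas for the converse}
We first apply \eqref{res} to time averages. This gives exponential decay down to the scale on which $\pi$ is spread out.

\begin{lemma}\label{lem:avg}
Suppose that, for some $A,R>0$,
\begin{gather}
W_q(\mu,\pi)\le A\,W_q(\mu P,\mu)+R\quad\text{for all }\mu\in\P_q,\label{resA}\\
W_q(\mu,\pi)\le mR\quad\text{whenever }\mu\le m\pi .\label{spread}
\end{gather}
Put $B=A$ if $q=1$ and $B=4A^2$ if $q=2$. For each $\rho\in(\frac B{1+B},1)$ there are $n$ and $C$, depending only on $B$ and $\rho$, such that
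\[
W_q^q(\nu P^{in},\pi)\le\rho^{in}\,W_q^q(\nu,\pi)+CR^q\qquad(\nu\in\P_q,\ i\ge0).
\]
\end{lemma}
\begin{proof}
Let $\mu_j=\nu P^j$ and $w_j=W_q(\mu_j,\pi)$. For $a<b$ put $m=b-a$ and $\bar\mu=\frac1m\sum_{a\le j<b}\mu_j$. We claim that
\begin{equation}
W_q^q(\bar\mu P,\bar\mu)\le\frac1mW_q^q(\mu_a,\mu_b),\qquad
\Big(\frac1m\sum_{a\le j<b}w_j^q\Big)^{1/q}\le W_q(\bar\mu,\pi)+mR .
\label{mix}
\end{equation}
The first bound holds because $\bar\mu P$ and $\bar\mu$ share all components but one. For the second, take $J$ uniform in $[a,b)$, then $X\sim\mu_J$, and then $Y\sim\pi$ optimally coupled with $X$. The law of $Y$ given $J=j$ is at most $m\pi$, so \eqref{spread} and Minkowski's inequality give the claim.

Combining \eqref{resA} and \eqref{mix}, we obtain
\begin{equation}
\sum_{a\le j<b}w_j^q\le B(w_a^q+w_b^q)+C_mR^q .
\label{datko}
\end{equation}
Fix $j\ge n$. Put $\Sigma_i=\sum_{|l-j|\le i}w_l^q$ and $\gamma=B/(1+B)$. For $i<n$, use \eqref{datko} with $a=j-i-1$ and $b=j+i+1$. This gives $\Sigma_i\le B(\Sigma_{i+1}-\Sigma_i)+C_nR^q$, and hence $\Sigma_i\le\gamma\Sigma_{i+1}+C_nR^q$. Iterate up to $\Sigma_{n-1}$, and bound that term by \eqref{datko} once more:
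\[
w_j^q\le\kappa\,(w_{j-n}^q+w_{j+n}^q)+C_n'R^q,\qquad\kappa=B\gamma^{n-1}.
\]
Choose $n$ so that $2\kappa\le\min\{\rho^n,1/2\}$. The sequence $y_i=w_{in}^q-(2\kappa)^iw_0^q-2C_n'R^q$ satisfies $y_0\le0$ and $y_i\le\kappa(y_{i-1}+y_{i+1})$ for $i\ge1$. It is bounded by \eqref{standing}. Therefore $\sup_iy_i^+\le\frac12\sup_iy_i^+$, and so $y_i\le0$ for all $i$.
\end{proof}

The main task is to derive \eqref{spread} from \eqref{resA}, that is, to show that a stable invariant distribution is concentrated. The idea is as follows. If some observable varies under $\pi$ much more than one step of noise can change it, then it evolves almost deterministically. From it we extract a slowly decaying oscillation. Stability forces the amplitude of this oscillation to be nearly constant, so it is a clock. Some harmonic of the clock almost resonates with the step $\tau$, and this contradicts stability.

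Fix $r\in\{1,2\}$, and let $(X_t)_{t\in\R}$ be the stationary process. We write $\|\cdot\|$ for the $L^r$ norm, both under $\pi$ and under the law of $X$.

\begin{lemma}\label{lem:conc}
Let $\D\subset L^r(\pi;\mathbb C)$ be a linear space containing the constants. Let $[\,\cdot\,]$ be a seminorm on $\D$ that vanishes on constants. Assume the following for some $A,\Lambda\ge1$ and all $f,g\in\D$.
\begin{enumerate}[(i)]
\item If $\Phi:\mathbb C^2\to\mathbb C$ is $\ell$-Lipschitz in each variable, then $\Phi(f,g)\in\D$ and $[\Phi(f,g)]\le\ell([f]+[g])$.
\item For $t\le\tau$ we have $p_tf\in\D$, $[p_tf]\le\Lambda[f]$ and $\|f(X_t)-p_tf(X_0)\|\le[f]$.
\item $\|f-\pi f\|\le C_*[f]$ for some finite constant $C_*$.
\item There is $u\in\D$ with $[u]\le A[f]$ and $\|f-\pi f-(u-Pu)\|\le A[f]$.
\end{enumerate}
Then (iii) holds with a constant that depends only on $A$ and $\Lambda$.
\end{lemma}
\begin{proof}
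Let $S$ be the time shift by $\tau$. It is an invertible isometry on the $L^r$ random variables of the process. For a smooth function $\psi(\zeta)=\sum_j\psi_j\zeta^j$ on the unit circle, put $\psi(S)=\sum_j\psi_jS^j$. If $\psi$ is supported in an arc with center $z$ and half-length $\delta\le1$, then Bernstein's inequality holds with an absolute constant $c_0\ge1$:
\begin{equation}
\|(S-z)\psi(S)Y\|\le c_0\delta\,\|\psi(S)Y\| .
\label{bern}
\end{equation}
Indeed, let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function $ze^{i\omega}\mapsto z(e^{i\omega}-1)\chi(\omega/\delta)$ equals $\zeta-z$ on the arc, and its Fourier coefficients are $O(\delta^2(1+\delta|j|)^{-2})$.

\medskip\noindent\emph{Step 1: almost invariant functions are almost constant.} We show that, for some $B=B(A)\ge1$,
\begin{equation}
\|F-\pi F\|\le B\big(\|F(X_\tau)-F(X_0)\|+[F]\big)\qquad(F\in\D).
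\label{step1}
\end{equation}
Put $u_0=F-\pi F$. Let $u_{k+1}$ be given by (iv) for $u_k$, normalized to have mean zero. Then $[u_k]\le A^k[F]$. By (ii) and (iv), the variables $Y_k=u_k(X_0)$ satisfy
\[
\|Y_k-(1-S)Y_{k+1}\|\le2A^{k+1}[F].
\]
Fix $\psi$ with $\psi(1)=1$, supported in the arc of half-length $1/(2c_0A)$ around $1$. Let $c_1=\sum_j|\psi_j|$. By \eqref{bern},
\[
\|\psi(S)Y_k\|\le\frac1{2A}\|\psi(S)Y_{k+1}\|+2c_1A^{k+1}[F].
\]
By (iii), $(2A)^{-k}\|\psi(S)Y_k\|\le c_1C_*2^{-k}[F]\to0$. This is the only use of (iii). Iteration gives $\|\psi(S)Y_0\|\le4c_1A[F]$. Since $\sum_j\psi_j=1$, we also have
\[
\|Y_0-\psi(S)Y_0\|\le\sum_j|j\psi_j|\,\|SY_0-Y_0\| .
\]
These two bounds prove \eqref{step1}.

\medskip\noindent\emph{Step 2: there is no slowly decaying oscillation.} We show that, for some $\delta=\delta(A,\Lambda)\in(0,1)$, no $g\in\D$ and $z$ with $|z|=1$ satisfy
\begin{equation}
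\pi g=0,\qquad\|g\|=1,\qquad\|g(X_\tau)-zg(X_0)\|+[g]\le\delta .
\label{step2}
\end{equation}
Suppose they do. Write $U\approx V$ for $\|U-V\|=O(\delta)$, where the implied constants depend only on $A$ and $\Lambda$.

By \eqref{step1} applied to $|g|$, we have $|g|\approx1$. Let $G=g/\max\{1,|g|\}$. The projection onto the unit disc is $1$-Lipschitz and commutes with rotations. Hence
\[
G\approx g,\qquad|G|\le1,\qquad|G|\approx1,\qquad[G]\le\delta,\qquad G(X_\tau)\approx zG(X_0).
\]
Products and powers are Lipschitz on the disc, so (i) applies to them.

By Dirichlet's approximation theorem there is an integer $1\le k\le13B$ with $|z^k-1|\le1/(2B)$. Then \eqref{step1} gives $\|G^k-\pi(G^k)\|\le\frac12+O(\delta)$. Since $\|G^k\|=1-O(\delta)$, for small $\delta$ we get
\begin{equation}
|\pi(G^k)|\ge1/3 .
\label{third}
\end{equation}

For $t\in[0,\tau]$ put $G_t=p_tG$. Since $PG\approx zG$ and $p_t$ commutes with $P$, we have $PG_t\approx zG_t$. By (ii),
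\[
G_t(X_\tau)\approx zG_t(X_0),\qquad G(X_t)\approx G_t(X_0).
\]
So $F=G_t\overline G$ satisfies $F(X_\tau)\approx F(X_0)$ and $[F]=O(\delta)$. By \eqref{step1}, $F\approx c(t):=\pi(G_t\overline G)$. Multiplying by $G$ gives $G_t\approx c(t)G$, and therefore
\begin{equation}
G(X_t)\approx c(t)\,G(X_0)\qquad(0\le t\le\tau).
\label{clock}
\end{equation}
Raise \eqref{clock} to the power $k$ and take expectations. Stationarity and \eqref{third} give $c(t)^k=1+O(\delta)$. Thus $c(t)$ is within $O(\delta)$ of a $k$-th root of unity for every $t\le\tau$.

The function $c$ is continuous, and $c(0)=1-O(\delta)$. For small $\delta$ it cannot pass from one root to another, so $c(\tau)=1+O(\delta)$. Now \eqref{clock} and \eqref{step1} give $G\approx\pi G$. Hence $g\approx0$, which contradicts $\|g\|=1$ if $\delta$ is small.

\medskip\noindent\emph{Step 3: conclusion.} Fix this $\delta$. Let $f\in\D$ satisfy $\pi f=0$ and $\|f\|=1$. We must bound $\eta=[f]$ from below.

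Take a smooth partition of unity on the circle, with $m=m(\delta)$ members, each supported in an arc of half-length $\delta/(8c_0)$. For some member $\psi$, with center $z$, the variable $Z=\psi(S)f(X_0)$ has $\|Z\|\ge1/m$. By \eqref{bern}, $\|SZ-zZ\|\le\delta\|Z\|/8$. Choose $n=n(\delta)$ so that $\sum_{|j|>n}|\psi_j|\le\delta/(32m)$ for every member, and put
\[
g=\sum_{|j|\le n}\psi_jP^{n+j}f .
\]
By (ii), $\|f(X_{j\tau})-P^jf(X_0)\|\le j\Lambda^j\eta$. So, for some $C=C(\delta,\Lambda)$,
\[
\|S^nZ-g(X_0)\|\le\delta\|Z\|/32+C\eta,\qquad[g]\le C\eta .
\]
Suppose $C\eta\le\delta/(32m)$. Then $\|g\|\ge\|Z\|/2$ and $\|g(X_\tau)-zg(X_0)\|+[g]\le\delta\|Z\|/2$. Thus $g/\|g\|$ satisfies \eqref{step2}, which is impossible. Therefore $\eta>\delta/(32mC)$.
\end{proof}

\subsection{Equivalence in the Wasserstein-1 distance}
\begin{assumption}\label{ass:noise}
Condition \eqref{standing} holds with $q=1$. There is $s>0$ such that
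\[
\int|f(y)-p_tf(x)|\,p_t(x,\d y)\le s
\]
for all $x\in E$, all $t\le\tau$ and all real $1$-Lipschitz functions $f$.
\end{assumption}
This is only an upper bound on the noise, which may be degenerate or absent. The number $s$ may always be increased.

\begin{theorem}\label{thm:W1}
Let Assumption \ref{ass:noise} hold.
\begin{enumerate}
\item If every scheme satisfies $W_1(\tilde\pi,\pi)\le M\ep_1+s$, then
\begin{equation}
W_1(\nu p_t,\pi)\le Ce^{-\beta t}\,W_1(\nu,\pi)+Cs\qquad(\nu\in\P_1,\ t\ge0),
\label{GEs}
\end{equation}
with $\beta=1/(M+\tau)$ and $C=C(M/\tau,\Lambda)$.
\item Conversely, if \eqref{GEs} holds for some $C,\beta>0$, then every scheme satisfies $W_1(\tilde\pi,\pi)\le C'(\ep_1+s)$, with $C'=C'(C,\beta,\Lambda,\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The second part is Lemma \ref{lem:tri}. For the first, Lemma \ref{lem:res} gives \eqref{resA} with $A=M/\tau$ and $R=s$.

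Let $f$ be real and $1$-Lipschitz, with $\pi f=0$. Let $\mathcal U$ be the set of real $A$-Lipschitz functions that vanish at a fixed point. By Kantorovich duality and \eqref{resA},
\[
\min_{u\in\mathcal U}\mu(f-u+Pu)\le s\quad\text{for every }\mu\in\P_1 .
\]
The set $\mathcal U$ is convex, and it is compact and metrizable for pointwise convergence. The expression is affine in each variable, and continuous in $u$ by dominated convergence. The minimax theorem \cite{Fan} therefore gives a single $u\in\mathcal U$ that works for all $\mu$. This means $f-u+Pu\le s$ everywhere. This function has mean zero under $\pi$, so its $L^1(\pi)$ norm is at most $2s$.

Apply Lemma \ref{lem:conc} with $r=1$, with $\D$ the complex Lipschitz functions, and with $[f]=2s\Lip f$. Condition (i) is clear, and (ii) follows from Assumption \ref{ass:noise}. Condition (iii) holds because $\pi\in\P_1$. Treating real and imaginary parts separately, we have just proved (iv) with constant $2\max\{A,1\}$. We conclude that $\pi|f-\pi f|\le Cs\Lip f$.

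If $\mu\le m\pi$, it follows that $W_1(\mu,\pi)\le mCs$. So Lemma \ref{lem:avg} applies with $R=Cs$. We may take $\rho=e^{-\tau/(M+\tau)}$, because this number exceeds $M/(M+\tau)=A/(1+A)$. This proves \eqref{GEs} at multiples of $n\tau$, and \eqref{standing} extends it to all times.
\end{proof}

\begin{remark}
Four examples show the limits of Theorem \ref{thm:W1}.
\begin{enumerate}
\item \emph{The rate is asymptotically optimal.} For $\dot x=-\beta_0x$ the hypothesis holds with $M=\tau/(1-e^{-\beta_0\tau})\le\tau+1/\beta_0$. So the rate cannot be improved beyond $1/(M-\tau)$.
\item \emph{The term $Cs$ cannot be removed}, even if all schemes satisfy $W_1(\tilde\pi,\pi)\le M\ep_1$. A family of jump processes that shows this is given in the Appendix.
\item \emph{The constant must depend on the step.} Take the rotation of $\R/\mathbb Z$ at unit speed, with $\tau=1/m$. The average of $\mu,\mu P,\dots,\mu P^{m-1}$ is within $\tau$ of $\pi$ and within $mW_1(\mu P,\mu)$ of $\mu$. So the hypothesis holds with $M=1$ and $s=\tau$, while $W_1(\delta_xp_t,\pi)=1/4$ for all $t$.
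\item \emph{The exact dynamics must run in continuous time.} The chain that swaps two points satisfies $W_1(\mu,\pi)=\frac12W_1(\mu P,\mu)$ and does not converge.
\end{enumerate}
\end{remark}

\subsection{Schemes that lose part of their order}
One might hope to avoid ergodicity by accepting a lower order in the long-time estimate. The next theorem says how much must be given up.

\begin{theorem}\label{thm:half}
Consider a sequence of processes, indexed by $N$, on spaces of diameter at most $1$. Let Assumption \ref{ass:noise} hold with common $\tau,\Lambda$ and with $s_N\to0$. Assume also that $\sup_{N,x}W_1(\delta_xp_t,\delta_x)\to0$ as $t\to0$. If every scheme satisfies
\[
W_1(\tilde\pi,\pi)\le M\ep_1^\alpha+s_N
\]
for some $M>0$ and $\alpha\in(\frac12,1)$, then there is $C=C(M,\alpha,\Lambda,\tau)$ such that
\[
\limsup_{N\to\infty}\ \sup_\nu W_1(\nu p_t,\pi)\le C\,t^{-(2\alpha-1)/(1-\alpha)}\qquad(t\ge\tau).
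\]
For $\alpha=\frac12$ the left side need not tend to zero as $t\to\infty$.
\end{theorem}
The proof is in the Appendix. It replaces the spectral argument of Lemma \ref{lem:conc} by a recurrence argument.

\section{Equivalence theorem for diffusions}
For elliptic diffusions in Euclidean space, the additive term disappears and stability can be read off from $\pi$ alone. Consider
\begin{equation}
\d X_t=\bb(X_t)\,\d t+\sigma\,\d W_t\quad\text{in }\R^D,\qquad\sigma>0 .
\label{SDE}
\end{equation}
\begin{assumption}\label{ass:diff}
The drift $\bb$ is $C^1$ and $L$-Lipschitz. There are $a_0,\theta_0>0$ such that $x\cdot\bb(x)\le\theta_0-a_0|x|^2$.
\end{assumption}
The numbers $a_0,\theta_0,D$ serve only to make certain quantities finite. They do not enter the final constants.

There is a unique invariant distribution $\pi$. It has a positive continuous density and finite moments. Hence $C_c^\infty$ is dense in the weighted Sobolev space $H^1(\pi)$. Synchronous coupling and dissipation give \eqref{standing} for $q=2$ with $\Lambda=e^{L\tau}$, and also
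\begin{equation}
|\nabla p_tf|\le e^{Lt}\,p_t|\nabla f| .
\label{grad}
\end{equation}
Put $\I(f)=\pi(|\nabla f|^2/f)$ and $\Ent f=\pi(f\log f)-\pi f\log\pi f$. Write $H$ for relative entropy and $\|\cdot\|$ for the $L^2$ norm. Let $C_{\rm P}$ and $C_{\rm LS}$ be the best constants in
\[
\Var_\pi f\le C_{\rm P}\frac{\sigma^2}2\|\nabla f\|^2,\qquad
\Ent f\le C_{\rm LS}\frac{\sigma^2}2\,\I(f).
\]
Both theorems below are invariant under dilations of space, so we take $\sigma=\sqrt2$ in the rest of this section.

\subsection{Entropy estimates}
The first lemma is a standard coupling by change of measure; compare \cite{ATW,Leh}.

\begin{lemma}\label{lem:cost}
Let $\d X_t=(\bb(X_t)+g_t)\d t+\sqrt2\,\d W_t$, with $g$ adapted and $X_0\sim\mu\in\P_2$. Put $\mathcal E=\mathbb E\int_0^T|g_t|^2\d t$. Then, for some $C=C(L,T)$,
\[
W_2^2(\Law X_T,\mu p_T)\le C\mathcal E,\qquad
H(\Law X_T\,|\,\pi)\le C\big(\mathcal E+W_2^2(\mu,\pi)\big).
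\]
\end{lemma}
\begin{proof}
The first bound follows from synchronous coupling and Gronwall's inequality. For the second, couple $Y_0\sim\pi$ optimally with $X_0$, independently of the noise. Put $Y_t=X_t+(1-t/T)(Y_0-X_0)$, so that $Y_T=X_T$. The drift of $Y$ is $\bb(Y_t)+g'_t$, where
\[
|g_t'|\le|g_t|+(L+1/T)|Y_0-X_0| .
\]
By Girsanov's theorem, the entropy of the law of $Y$ relative to the stationary process is at most $\frac14\mathbb E\int_0^T|g_t'|^2\d t$. Passing to the marginal at time $T$ can only decrease it.
\end{proof}

\begin{lemma}\label{lem:dlsi}
Suppose $W_2(\nu p_T,\pi)\le\frac12W_2(\nu,\pi)+R$ for all $\nu\in\P_2$. Then $\pi$ satisfies the defective log-Sobolev inequality
\[
\Ent f\le C\big(\I(f)+R^2\,\pi f\big),\qquad C=C(L,T).
\]
\end{lemma}
\begin{proof}
By approximation we may assume that $f$ is Lipschitz, bounded above and away from zero, with $\pi f=1$. Put
\[
f_i=p_{iT}f,\qquad H_i=\Ent f_i,\qquad e_i=H_i-H_{i+1},\qquad w_i=W_2(f_i\pi,\pi).
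\]
It\^o's formula gives $e_i=\int_{iT}^{(i+1)T}\I(p_tf)\,\d t$.

Weight the stationary path law on $[0,T]$ by $f_i(X_T)$. Under the new law, $X_0\sim f_{i+1}\pi$ and $X_T\sim f_i\pi$. The additional drift is $g_t=2\nabla\log p_{T-t}f_i(X_t)$, and its energy is $\mathcal E=4e_i$. Lemma \ref{lem:cost} and the hypothesis give
\[
w_i\le\tfrac12w_{i+1}+R+C\sqrt{e_i},\qquad H_0\le C(e_0+w_1^2).
\]
The $w_i$ are bounded because the $f_i$ are uniformly bounded. Iterating the first inequality and using Cauchy--Schwarz, we get for every $n$
\[
H_0\le C\Big(R^2+\sum_{i\ge0}2^{-i}e_i\Big)\le C\Big(R^2+\sum_{i<n}e_i+2^{-n}H_0\Big).
\]
Choose $n$ with $C2^{-n}\le\frac12$. By \eqref{grad}, $\I(p_tf)\le e^{2Lt}\I(f)$. Hence $\sum_{i<n}e_i\le nTe^{2LnT}\I(f)$, and the lemma follows.
\end{proof}

A first consequence is that $C_{\rm P}<\infty$. Dissipation gives the hypothesis of Lemma \ref{lem:dlsi} for some $T$ and $R$ depending on $a_0,\theta_0,D$. The squares of the functions in the unit ball of $H^1(\pi)$ are therefore uniformly integrable. With Rellich's theorem on balls, this makes the embedding $H^1(\pi)\subset L^2(\pi)$ compact. Only constants have zero gradient, so a Poincar\'e inequality holds.

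\subsection{Linear response and the Poincar\'e inequality}
For $f\in H^1(\pi)$, let $u_f=\sum_{j\ge0}P^j(f-\pi f)$. It solves $u_f-Pu_f=f-\pi f$. Let $M_{\rm lin}$ be the best constant in
\[
\tau\|\nabla u_f\|\le M_{\rm lin}\|\nabla f\| .
\]
To interpret it, let each exact step be followed by a small displacement $x\mapsto x+\ep\tau v(x)$. Formally, the stationary mean of $f$ then changes by $\ep\tau\,\pi(v\cdot\nabla u_f)$ to first order. So $M_{\rm lin}$ is the norm of the stationary linear response.

\begin{theorem}\label{thm:lin}
Under Assumption \ref{ass:diff}, each of $M_{\rm lin}$ and $C_{\rm P}$ is bounded in terms of the other, $L$ and $\tau$ only.
\end{theorem}
\begin{proof}
We use the identity
\begin{equation}
\|f(X_t)-p_tf(X_0)\|^2=\|f\|^2-\|p_tf\|^2=2\int_0^t\|\nabla p_vf\|^2\,\d v .
\label{energy}
\end{equation}
For $\pi f=0$ it gives $\|P^jf\|\le e^{-j\tau/C_{\rm P}}\|f\|$. Together with \eqref{grad} it also gives $\|\nabla Pf\|\le\Lambda(2\tau)^{-1/2}\|f\|$. Hence, for $j\ge1$,
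\[
\|\nabla P^jf\|\le\Lambda(2\tau)^{-1/2}e^{-(j-1)\tau/C_{\rm P}}\,C_{\rm P}^{1/2}\|\nabla f\| .
\]
Summing over $j$ shows that $u_f\in H^1(\pi)$ and bounds $M_{\rm lin}$.

For the other direction, apply Lemma \ref{lem:conc} with $r=2$, $\D=H^1(\pi;\mathbb C)$ and $[f]=\sqrt{2\tau}\Lambda\|\nabla f\|$. Condition (i) is the chain rule. Condition (ii) follows from \eqref{grad} and \eqref{energy}. Condition (iii) is $C_{\rm P}<\infty$. Condition (iv) holds with $u=u_f$ and $A=\max\{1,M_{\rm lin}/\tau\}$.
\end{proof}

\subsection{Equivalence in the Wasserstein-2 distance}
\begin{theorem}\label{thm:W2}
Let Assumption \ref{ass:diff} hold and fix $\tau>0$. The following statements are quantitatively equivalent: the constants in each can be chosen in terms of those in any other, $L$ and $\tau$ only.
\begin{enumerate}
\item \emph{(Accuracy)} Every scheme satisfies $W_2(\tilde\pi,\pi)\le M\ep_2$.
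\item \emph{(Log-Sobolev inequality)} $C_{\rm LS}\le C$.
\item \emph{(Geometric ergodicity)} $W_2(\nu p_t,\pi)\le Ce^{-\beta t}\,W_2(\nu,\pi)$ for all $\nu\in\P_2$ and $t\ge0$.
\item \emph{(Convergence for all steps and times)} If $h\le\tau$ and $W_2(\nu_{n+1},\nu_np_h)\le\ep h$ for all $n$, then
\[
W_2(\nu_n,\pi)\le C\ep+Ce^{-\lambda nh}\,W_2(\nu_0,\pi).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{$1\Rightarrow2$.} By Lemma \ref{lem:res}, $W_2(\mu,\pi)\le A\,W_2(\mu P,\mu)$ with $A=M/\tau$. We first linearize this inequality.

Let $L_0^2$ be the space of real functions in $L^2(\pi)$ with mean zero. For $k\in L_0^2$ put $\|k\|_{-1}=\sup\{\pi(k\phi):\|\nabla\phi\|\le1\}$. The Benamou--Brenier formula along the linear interpolation of two probability densities $f_0,f_1$ gives (see \cite{Pey})
\begin{equation}
W_2(f_0\pi,f_1\pi)\le\|f_1-f_0\|_{-1}\int_0^1\big((1-t)\inf f_0+t\inf f_1\big)^{-1/2}\d t .
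\label{BB}
\end{equation}
Let $k\in L_0^2$ be bounded, and put $\mu=(1+\ep k)\pi$. Then $\mu P=(1+\ep P^*k)\pi$, where $P^*$ is the adjoint in $L^2(\pi)$. As $\ep\to0$, \eqref{BB} gives
\[
W_2(\mu,\pi)\le A\,W_2(\mu P,\mu)\le(1+o(1))\,\ep A\|k-P^*k\|_{-1}.
\]
For $\phi\in C_c^\infty$, Taylor's formula along an optimal coupling gives
\[
\ep\,\pi(k\phi)\le\|\nabla\phi\|\,W_2(\mu,\pi)+C_\phi W_2^2(\mu,\pi).
\]
Therefore $\|k\|_{-1}\le A\|k-P^*k\|_{-1}$. Since $C_{\rm P}<\infty$, this extends to all of $L_0^2$, and $I-P^*$ is invertible on $L_0^2$.

Given $l\in L_0^2$, write $l=k-P^*k$. Then
\[
\pi(lu_f)=\pi(kf)\le A\|l\|_{-1}\|\nabla f\| .
\]
The functionals $\phi\mapsto\pi(l\phi)$ separate the points of the Hilbert space $H^1(\pi)/\R$, so they are dense in its dual. Hence $M_{\rm lin}\le M$. Theorem \ref{thm:lin} now bounds $C_{\rm P}$ in terms of $M,L,\tau$.

If $\mu\le m\pi$, then \eqref{BB} gives $W_2(\mu,\pi)\le2\sqrt{mC_{\rm P}}$. So Lemma \ref{lem:avg} applies with $q=2$ and $R=2\sqrt{C_{\rm P}}$. It gives $T$ and $R'$, depending only on $M,L,\tau$, such that
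\[
W_2(\nu p_T,\pi)\le\tfrac12W_2(\nu,\pi)+R'\qquad(\nu\in\P_2).
\]
Lemma \ref{lem:dlsi} yields a defective log-Sobolev inequality. The defect is removed by the bound on $C_{\rm P}$ and Rothaus' inequality $\Ent(\phi^2)\le\Ent((\phi-\pi\phi)^2)+2\Var_\pi\phi$; see \cite[Section 5.1]{BGL}.

\emph{$2\Rightarrow3$.} This implication is classical. Put $a(t)=e^{t/C_{\rm LS}}$. For $\phi\in C_c^\infty$, differentiation and the log-Sobolev inequality show that $a(t)^{-1}\log\pi(e^{a(t)p_t\phi})$ is nonincreasing. Reversibility is not needed here. By the variational formula for entropy,
\[
H(\nu p_t|\pi)\le e^{-t/C_{\rm LS}}H(\nu|\pi).
\]
The log-Sobolev inequality also implies $W_2^2(\cdot,\pi)\le4C_{\rm LS}H(\cdot|\pi)$; see \cite{OV,BoGL}. Finally, Lemma \ref{lem:cost} with $g=0$ gives $H(\nu p_\tau|\pi)\le CW_2^2(\nu,\pi)$. These three bounds prove the claim for $t\ge\tau$, and \eqref{standing} covers $t\le\tau$.

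\emph{$3\Rightarrow4$} is Lemma \ref{lem:tri} with $R=0$. For \emph{$4\Rightarrow1$}, take $h=\tau$ and $\nu_n=\tilde\pi$, and let $n\to\infty$.
\end{proof}

\begin{remark}
We add three comments on Theorem \ref{thm:W2}.
\begin{enumerate}
\item In the $W_2$ distance, exponential decay of entropy is necessary for the conclusion of the triangle inequality framework, and the log-Sobolev inequality is also sufficient for it.
\item Statement 2 involves neither $\tau$ nor $\bb$, and it tensorizes. Accuracy at one step size therefore implies accuracy at all smaller ones. It also implies accuracy for any number of independent copies, and for any other drift that satisfies Assumption \ref{ass:diff} with the same $L$ and has the same $\pi$.
\item The proof gives large constants, because Step 3 of Lemma \ref{lem:conc} and Lemma \ref{lem:dlsi} lose high powers of $\Lambda$. We do not claim that this dependence is optimal.
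\end{enumerate}
\end{remark}

\section{Application to the IPS and its mean-field limit}
We use Assumptions 3.1 and 3.2 of \cite{YZ}. The force $b$ is $C^1$, with
\[
|b(x)|\le L_0(|x|+1),\qquad|\nabla b|\le L_0,\qquad x\cdot b(x)\le\theta_0-a_0|x|^2 .
\]
The force $K$ and its first two derivatives are bounded by $L_1$. We impose no smallness on $L_1$. Local errors are now measured in the normalized distances $\W_q$.

\begin{corollary}\label{cor:IPS}
Fix $\tau>0$. In the following statements on the IPS \eqref{IPS}, all constants are required to be independent of $N$.
\begin{enumerate}
\item These three properties are equivalent: every scheme satisfies $\W_2(\tilde\pi,\pi)\le M\ep_2$; the IPS satisfies \eqref{GE} with $q=2$; $\pi$ satisfies a log-Sobolev inequality. If they hold, the random batch method satisfies \eqref{YZbound} in $\W_2$, for small $h$ and initial laws whose fourth moments are bounded for each particle.
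\item Every scheme satisfies $\W_1(\tilde\pi,\pi)\le M(\ep_1+N^{-1/2})$ for some $M$ if and only if, for some $C,\beta>0$,
\[
\W_1(\nu p_t,\pi)\le Ce^{-\beta t}\,\W_1(\nu,\pi)+CN^{-1/2}\qquad(\nu\in\P_1,\ t\ge0).
\]
In this case the MVP has exactly one invariant distribution in $\P_1(\R^d)$. It attracts every initial law in $\P_1(\R^d)$ at the rate $1/(M+\tau)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The drift of \eqref{IPS} is Lipschitz with constant $L=L_0+2L_1$, both for the Euclidean norm and for $\frac1N\sum_i|x^i|$. It is dissipative in each particle because $K$ is bounded. In particular, the moments of each particle under $\pi$ are bounded uniformly in $N$.

The distance $\W_2$ is a constant multiple of $W_2$, so the first equivalence is Theorem \ref{thm:W2}. Next, Theorem 3.4 and Corollary 3.1 of \cite{YZ} state the following for $h$ below a threshold independent of $N$. The fourth moments of the random batch chain stay bounded, and its $\W_2$ error over a time interval of length $T$ is at most $C(T)\sqrt h$. This is \eqref{finite} with $\ep=\sqrt h$, which is all that the proof of Lemma \ref{lem:tri} uses.

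A function that is $1$-Lipschitz for $\frac1N\sum_i|x^i|$ satisfies $|\nabla f|^2\le1/N$. By It\^o's formula and \eqref{grad}, its variance under $\delta_xp_t$ is at most $\sigma^2te^{2Lt}/N$. So Assumption \ref{ass:noise} holds with $s=\max\{M,\sigma\sqrt\tau e^{L\tau}\}N^{-1/2}$, and Theorem \ref{thm:W1} gives the second equivalence.

Let $\bar p_t$ be the semigroup of the MVP and $\mathcal M(\nu)$ the first moment of $\nu$. Propagation of chaos \cite{Szn} gives $\W_1(\nu^{\otimes N}p_t,(\nu\bar p_t)^{\otimes N})\to0$ for each fixed $t$. Letting $N\to\infty$, we get
\[
W_1(\nu\bar p_t,\nu'\bar p_t)\le Ce^{-t/(M+\tau)}\big(1+\mathcal M(\nu)+\mathcal M(\nu')\big).
\]
By dissipation, $\mathcal M(\nu\bar p_v)$ is bounded in $v$. The choice $\nu'=\nu\bar p_v$ shows that $\nu\bar p_t$ converges at the stated rate. The limit does not depend on $\nu$. It is invariant because $\bar p_t$ is continuous in $W_1$.
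\end{proof}

The two equivalences use neither exchangeability nor the mean-field form of \eqref{IPS}. They hold on any interaction network, provided the drift is dissipative and uniformly Lipschitz in the two norms above.

\section{Conclusion}
The analogy between the triangle inequality framework and the Lax equivalence theorem extends to the converse. All consistent schemes sample the invariant distribution without loss of order if and only if the dynamics is geometrically ergodic. This holds up to the noise level for general Markov processes in $W_1$. It holds exactly for Lipschitz diffusions in $W_2$, where both properties amount to a log-Sobolev inequality.

One question remains open. The rotation of the circle shows that the fixed step cannot in general be replaced by the limit $\tau\to0$. We do not know whether it can for the diffusion \eqref{SDE} on $\R^D$, that is, whether time-independent perturbations of the drift alone are enough to detect the log-Sobolev constant.

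\appendix
\section{Additional proofs for Section 2}
\begin{proof}[Proof of Theorem \ref{thm:half}]
Rescale time so that $\tau=1$. By Lemma \ref{lem:res},
\begin{equation}
W_1(\mu,\pi)\le M\,W_1(\mu P,\mu)^\alpha+s_N .
\label{resH}
\end{equation}
All limits in $N$ are taken along an arbitrary free ultrafilter. It suffices to bound such limits.

\medskip\noindent\emph{Step 1: a limiting orbit.} Choose a point $x_N$ in each space. Put $\mu_t=\delta_{x_N}p_t$ and $\varrho(t,t')=\lim W_1(\mu_t,\mu_{t'})$. This is a pseudometric on $[0,\infty)$. Iterating Assumption \ref{ass:noise}, we get for each fixed $t$
\begin{equation}
\sup_{\Lip f\le1}\mu_t|f-\mu_tf|\to0 .
\label{point}
\end{equation}
For a finitely supported distribution $a$ on $[0,\infty)$, let $\mu_a=\sum_ta_t\mu_t$ and $\Delta(a)=\lim W_1(\mu_a,\pi)$. Let $U_{t,m}$ be uniform on $\{t,t+1,\dots,t+m-1\}$. By \eqref{resH} and the first bound in \eqref{mix},
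\begin{equation}
\Delta(U_{t,m})\le M\big(\varrho(t,t+m)/m\big)^\alpha .
\label{close}
\end{equation}
For any two such distributions $a,b$ we claim that
\begin{equation}
\sum_tb_t\,\varrho(t,\supp a)\le\Delta(a)+\Delta(b).
\label{cover}
\end{equation}
Choose $1$-Lipschitz functions $f_{vt}$ with $\mu_vf_{vt}=0$ and $\mu_tf_{vt}=W_1(\mu_v,\mu_t)$. Put
\[
f=\min_{v\in\supp a}\ \max_{t\in\supp b}f_{vt}.
\]
By \eqref{point}, $\lim\mu_vf\le0$ for $v\in\supp a$, and $\lim\mu_tf\ge\varrho(t,\supp a)$ for $t\in\supp b$. Since $f$ is $1$-Lipschitz, \eqref{cover} follows.

Let $\Delta_m$ be the infimum of $\Delta(a)$ over all $a$ with at most $m$ atoms. By \eqref{close}, $\Delta_m\le Mm^{-\alpha}$. We need the following recurrence property.
\begin{quote}
$(*)$ If $\eta>\Delta_m$ and $h_1,\dots,h_{4m}\ge0$, then $\varrho(t+h_i,t+h_j)\le4\eta$ for some $t\ge0$ and some $i\ne j$.
\end{quote}
To prove it, take $a$ with at most $m$ atoms and $\Delta(a)<\eta$. Apply \eqref{cover} to $b=U_{h_i,n}$ with $n$ large, and average over $i$. For some $t<n$, the mean over $i$ of $\varrho(t+h_i,\supp a)$ is then below $\eta$. At least $2m$ of these distances are at most $2\eta$, and two of them are attained at the same atom. This proves $(*)$.

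\medskip\noindent\emph{Step 2: $\pi$ concentrates.} We show that $\Delta_1=0$. Suppose not. By \eqref{close} with $m=1$, there is $c>0$ with $\varrho(t,t+1)\ge c$ for all $t$. Choose $h_0\le1$ so that $\varrho(t,t+h)\le c/2$ for all $t$ and all $h\le h_0$. Divide $[t,t+1]$ into intervals of length $h$ and one shorter interval. By \eqref{standing}, $c\le\Lambda\varrho(t,t+h)/h+c/2$. Hence $\varrho(t,t+h)\ge ch/(2\Lambda)$ for $h\le h_0$. Now $(*)$ with $h_i=ih_0/(4m)$ gives
\begin{equation}
\Delta_m\ge c'/m\qquad\text{for all }m,
\label{lower}
\end{equation}
with $c'>0$.

On the other hand, $(*)$ with $h_i=i$ and $\eta=2\Delta_m$ gives $t$ and $1\le k<4m$ such that $\varrho(t,t+k)\le8\Delta_m$. By \eqref{close} and \eqref{lower},
\[
\Delta_k\le M(8\Delta_m/k)^\alpha\le C(\Delta_m\Delta_k)^\alpha .
\]
Put $\gamma=\alpha/(1-\alpha)$, which exceeds $1$ because $\alpha>\frac12$. Then $\Delta_{4m}\le\Delta_k\le C\Delta_m^\gamma$. Since $\Delta_m\to0$, we get $\Delta_{4m}\le\Delta_m/8$ for all large $m$. This contradicts \eqref{lower}.

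So $\Delta_1=0$. With \eqref{point}, this gives $R_N:=\sup_{\Lip f\le1}\pi|f-\pi f|\to0$.

\medskip\noindent\emph{Step 3: the rate.} Take any initial laws $\nu_N$, and put $w_j=\lim W_1(\nu_NP^j,\pi)\le1$. Condition \eqref{spread} holds with $R=R_N$. So \eqref{mix} and \eqref{resH} give
\begin{equation}
\frac1{b-a}\sum_{a\le j<b}w_j\le M\Big(\frac{w_a+w_b}{b-a}\Big)^\alpha .
\label{datkoH}
\end{equation}
Let $g(m)=\sup_a\min_{a\le j<a+m}w_j$, which is nonincreasing in $m$. In a window of $3m$ integers, choose $a$ in the first third and $b$ in the last third with $w_a,w_b\le g(m)$. Then \eqref{datkoH} gives $g(3m)\le M(2g(m)/m)^\alpha$. Thus $G(m)=m^\gamma g(m)$ satisfies $G(3m)\le CG(m)^\alpha$, and so $g(m)\le Cm^{-\gamma}$.

For $j\ge1$, choose $a\in[0,j)$ and $b\in[2j,3j)$ with $w_a,w_b\le g(j)$. By \eqref{datkoH},
\[
w_j\le Cj^{1-\alpha-\alpha\gamma}=Cj^{-(2\alpha-1)/(1-\alpha)}.
\]
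Condition \eqref{standing} extends this bound to non-integer times.

\medskip\noindent\emph{Step 4: the case $\alpha=\frac12$.} Let $p_t$ rotate $\R/\mathbb Z$ at speed $(\sqrt5-1)/2$, with $\tau=1$. If $m$ is a Fibonacci number, the average of $\mu,\dots,\mu P^{m-1}$ is within $C/m$ of Lebesgue measure $\pi$. It is also within $mW_1(\mu P,\mu)$ of $\mu$. Optimizing over $m$ gives $W_1(\mu,\pi)\le C\,W_1(\mu P,\mu)^{1/2}$. But $W_1(\delta_xp_t,\pi)=1/4$ for all $t$.
\end{proof}

\begin{proof}[Proof that the term $Cs$ in \eqref{GEs} cannot be removed]
Let $E=\{1,\dots,n\}\times\{\pm1\}$. The points $(k,1)$ and $(k,-1)$ are at distance $\ell_k=(2n)^{k-n}$, and all other pairs are at distance $1$. Put $a_1=1.8$, $a_2=-0.81$, and $a_i=0$ otherwise. The process jumps at rate $1$. From $(k,\varsigma)$ it chooses $k'$ uniformly, and then a sign with mean $\varsigma\,n\,a_{k'-k}\,\ell_k/\ell_{k'}\in[-1,1]$. The uniform distribution $\pi$ is invariant.

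Write $f(k,\varsigma)=f_0(k)+\varsigma\ell_kf_1(k)$. Then $\Lip f$ is comparable to $\operatorname{osc}f_0+\max|f_1|$, with absolute constants. The semigroup multiplies $f_0-\pi f$ by $e^{-t}$. It acts on $f_1$ as $\exp(-t(1-0.9J)^2)$, where $Jf_1(k)=f_1(k+1)$ and $f_1(n+1)=0$. So \eqref{standing} holds with $\tau=1$, uniformly in $n$.

On the closed unit disc, $0<|1-0.9\zeta|^2<4$. Hence $1-\exp(-(1-0.9\zeta)^2)$ has no zero there, and its reciprocal has summable Taylor coefficients. Therefore $(I-P)^{-1}$ is bounded on Lipschitz functions modulo constants, uniformly in $n$. By duality and Lemma \ref{lem:res}, every scheme satisfies $W_1(\tilde\pi,\pi)\le M\ep_1$ with $M$ independent of $n$.

However, $\operatorname{Re}(1-0.9\zeta)^2<0$ when $|\zeta|=1$ and $\operatorname{Re}\zeta=0.9$. As $n\to\infty$, the norm of $\exp(-t(1-0.9J)^2)$ tends to the sum of the moduli of the Taylor coefficients of $\exp(-t(1-0.9\zeta)^2)$. This sum is at least $e^{ct}$ for some $c>0$. Since $\pi$ has full support, every signed measure of mass zero is a multiple of some $\nu-\pi$. So no bound $W_1(\nu p_t,\pi)\le Ce^{-\beta t}W_1(\nu,\pi)$ holds uniformly in $n$.
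\end{proof}

\end{document}
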